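# Overestimation by Power Mean Backups in Stochastic Monte-Carlo Tree Search Has a Sharp Threshold at p = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Power mean backups of order $p$ are used in Monte-Carlo Tree Search as a compromise between the average, which underestimates, and the maximum, which overestimates. The known $O(n^{-1/2})$ guarantee holds for every finite $p$, with instance-dependent constants, so it does not say how far $p$ can safely be raised. We show that for worst-case overestimation the limit is $p=2$.

For bandits with rewards in $[0,1]$, we compute the worst-case exponent, taken as a lower limit in $n$, of the probability of overestimating by $\varepsilon$. It is the same for every consistent anytime selection rule. As $\varepsilon\to0$, it is asymptotic to Hoeffding's $2\varepsilon^2$ if $p\le2$ and to $\varepsilon^p\ln(1/\varepsilon)$ if $p>2$. With two arms and such a rule, a continuous backup keeps the sub-Gaussian exponent if and only if it never exceeds the quadratic mean.

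We then treat finite stochastic trees with nonnegative rewards, returns at most one, and Q-values recomputed from the current child estimates. Let $\bar p=\max(p,2)$. For every selection rule and every depth, the exponent is at least $\varepsilon^{\bar p}/\bar p$. The upward bias is $O(\bar p\,SH^2n^{-2/\bar p}\ln n)$ for $S$ action nodes and depth $H$. For each $p>1$, Stochastic-Power-UCT with these Q-values has bias $\Omega(n^{-2/\bar p})$ on an undiscounted tree of size $O(\ln n)$ chosen for the budget $n$.

## 1 Introduction

Monte-Carlo Tree Search (MCTS) combines a rule for selecting actions with an operator for backing up values. UCT (Kocsis and Szepesvári, 2006) backs up averages, which exploration pulls down. Backing up maxima instead lets noise push the estimate up (Coulom, 2006). Dam et al. (2020) proposed the visit-weighted power mean, whose order $p$ interpolates between the two.

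Building on the polynomial bonuses of Shah et al. (2022), Dam, Maillard and Kaufmann (2024) introduced Stochastic-Power-UCT and gave polynomial concentration and an $O(n^{-1/2})$ bound on the root bias. Their theorem needs an extra condition when $p>2$, and their experiments favour $p=2$. The method has since been extended to continuous actions (Dam, 2025) and to graphs (Tran et al., 2026). The latter work obtains the rate $O(n^{-1/2})$ for every finite $p$ without the extra condition. These rates do not separate one finite order from another, and their constants depend on the action gaps.

On given trajectories, raising $p$ can only raise the estimate. The cost of a large order is therefore overestimation, and this paper determines that cost. We make three contributions.

(i) For bounded bandits, we find the exact worst-case exponent of the overestimation probability. Hoeffding's exponent survives exactly when $p\le2$, and no consistent anytime selection rule can restore it when $p>2$ (Theorem 1). With two arms, the quadratic mean is the largest of *all* continuous backups that keep the sub-Gaussian exponent (Theorem 2).

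(ii) For finite stochastic trees with nonnegative bounded rewards and recomputed Q-values, we bound overestimation under an arbitrary selection rule, with explicit constants and no dependence on gaps or transition probabilities. For $p\le2$, the upper tail improves from polynomial to sub-Gaussian (Theorem 3), and the upward bias improves from $n^{-1/2}$ to $(\ln n)/n$ (Theorem 4).

(iii) For each $p>1$ and each large budget, we construct a small tree on which Stochastic-Power-UCT matches the bias bound up to logarithmic factors (Theorem 5).

The results are one-sided. Underestimation depends on exploration, and a polynomial bonus can need time doubly exponential in the depth to find the best reward (Coquelin and Munos, 2007; Orseau and Munos, 2024).

The closest one-sided result we know is the deviation inequality of Kaufmann et al. (2018) for pooled means under adaptive sampling, which is the case $p=1$ at depth one. Our upper bounds use the familiar device of summing per-arm divergences (see Kaufmann and Koolen, 2021). Van Hasselt (2013) and Nguyen et al. (2024) study estimators of the largest mean with given sample sizes. Our lower bound on probabilities adapts the change of measure of Lai and Robbins (1985). Salomon and Audibert (2011) and Fan and Glynn (2021) applied that method to regret tails, and Garivier and Moulines (2008) used it with change points.

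## 2 Setting

**Markov Decision Process.** We plan on a finite tree of histories with root $s_0$ and discount $\gamma\in(0,1]$. The children of a nonterminal state $s$ are action nodes $u=(s,a)$. A call to $u$ returns a reward $r\ge0$ and a child state $s'$ from a fixed joint law. A playout is treated as a last action, which pays the playout value and ends the trajectory.

Let $S$ be the number of action nodes and $H$ the largest number of actions on a trajectory. Terminal states have value zero, and
$$v_u=\mathbb E[r+\gamma v_{s'}],\qquad v_s=\max_u v_u,\qquad \widetilde V=v_{s_0}.$$
Let $R_s$ be the largest possible return from $s$. Thus $R_s=0$ at terminal states and $R_s=\max_u\operatorname{ess\,sup}(r+\gamma R_{s'})$ elsewhere. We assume throughout that $R_{s_0}\le1$. Any bounded nonnegative rewards can be scaled to satisfy this.

**Monte-Carlo Tree Search.** A *selection rule* collects trajectories from the root to a terminal state. It chooses each action using past observations and independent randomness. We give each action node an i.i.d. stack of outcomes $(r_i,s_i)_{i\ge1}$, and its $i$-th call reads the $i$-th entry. Different stacks are independent.

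**Formalization.** Let $\widehat V_n$ be the root estimate after $n$ trajectories. We study the probability $\mathbb P(\widehat V_n>\widetilde V+\varepsilon)$ and the signed bias $\mathbb E\widehat V_n-\widetilde V$. Throughout, $1\le p<\infty$ and $\bar p=\max(p,2)$. We write $y_+=\max(y,0)$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

## 3 Power Mean Backups

### 3.1 Generic estimates

For a node $z$ of either kind, let $N_z$ be its visit count, $x_z$ its estimate, and $e_z=x_z-v_z$ its error. Terminal states have estimate zero. Unvisited nodes have no weight, and we set $e_z=0$ there. The other estimates are
$$x_s=\Big(\sum_u\frac{N_u}{N_s}\,x_u^p\Big)^{1/p},\tag{1}$$
$$x_u=\frac1{N_u}\Big(\sum_{i\le N_u}r_i+\gamma\sum_{s'}N_{s'}x_{s'}\Big),\tag{2}$$
where sums over nodes run over children. The root estimate is $\widehat V_n=x_{s_0}$.

### 3.2 Stochastic-Power-UCT

An *index rule* first takes untried actions in a fixed order. It then maximizes $x_u+b(N_s,N_u)$. The bonus $b$ may depend on the depth, and it is strictly decreasing in $N_u$ when $N_s\ge2$. Stochastic-Power-UCT uses a polynomial bonus, with recommended form $CN_s^{1/4}/N_u^{1/2}$. Power-UCT uses $C\sqrt{\ln N_s/N_u}$.

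**Remark 1.** Equation (2) is the update of Power-UCT. It is also the estimator in Lemma 1 of Dam et al. (2024), on which their convergence proof rests. Their pseudocode instead keeps a *running average*: $N_{s'}x_{s'}$ is replaced by the sum of the estimates held at $s'$ after each of its visits. The two updates agree in bandits, so Theorems 1 and 2 cover both. Theorem 3 also covers both. Theorems 4 and 5 concern (2) only.

## 4 Theoretical analysis

We first locate the threshold at a single node. We then show that depth and random transitions do not move it.

### 4.1 Power mean multi-armed bandit

A bandit $\nu$ is a tree with $H=1$. Its $K$ arms have rewards in $[0,1]$ and means $\mu_a$, with $\mu_\star=\max_a\mu_a$. Write $T_a(n)$ and $\widehat\mu_a$ for the count and empirical mean of arm $a$ after $n$ rounds, with $\widehat\mu_a=0$ before its first pull. For a given rule and root estimate, the *overestimation exponent* is
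$$J(\nu,\varepsilon)=\liminf_{n\to\infty}-\frac1n\ln\mathbb P_\nu(\widehat V_n>\mu_\star+\varepsilon).$$
An upper bound on $J$ is thus a lower bound on the probability at infinitely many budgets.

**Definition 1.** A rule is *consistent* if it does not depend on the budget $n$ and, on every two-armed bandit with finitely supported rewards and distinct means, the share of the best arm tends to one in probability.

For a rule that does not know the budget, this is exactly what the power mean needs in order to converge to $\mu_\star$ on these bandits. Indeed, $\widehat V_n^p-\sum_aT_a(n)\mu_a^p/n\to0$ almost surely.

The two bonuses displayed in Section 3.2 give consistent rules. Each arm is pulled infinitely often, so the empirical means converge. The worse arm is eventually pulled only when its bonus exceeds half the gap, which allows $o(n)$ pulls.

For $0<\varepsilon<1$, define
$$\mathcal E_p(\varepsilon)=\inf\big\{\mathbb E\,\mathrm{kl}(Y,\mu):\ 0<\mu<1,\ \ \mu\le Y\le1,\ \ \|Y\|_p>\mu+\varepsilon\big\},$$
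where $Y$ ranges over finitely valued random variables.

**Theorem 1.** *Let $\widehat V_n$ be the power mean of order $p$.*

*(i) For every rule and every bandit, $J(\nu,\varepsilon)\ge\mathcal E_p(\varepsilon)$.*

*(ii) For every consistent rule, the infimum of $J(\nu,\varepsilon)$ over two-armed Bernoulli bandits with distinct means equals $\mathcal E_p(\varepsilon)$.*

*(iii) If $p\le2$, then $\mathcal E_p(\varepsilon)\ge2\varepsilon^2$. As $\varepsilon\to0$,*
$$\mathcal E_p(\varepsilon)\sim\begin{cases}2\varepsilon^2,&1\le p\le2,\\ \varepsilon^p\ln(1/\varepsilon),&p>2.\end{cases}$$

The mechanism for $p>2$ is a late run of luck. Suppose that both means are near zero and the worse arm starts paying 1 on every pull. A consistent rule must eventually follow that arm. When its share reaches about $\varepsilon^p$, the power mean is already too high by $\varepsilon$. The run therefore needs to last only about $n\varepsilon^p$ rounds.

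Other families of backups cannot do better. A *two-armed backup* is a continuous function $B:[0,1]^3\to\mathbb R$, which gives the estimate $\widehat V_n=B(T_2(n)/n,\widehat\mu_1,\widehat\mu_2)$. Call $B$ *safe* under a rule if
$$J(\nu,\varepsilon)\ge\frac{\varepsilon^2}{2\sigma^2}$$
for all $\varepsilon,\sigma>0$ and all two-armed bandits with $\sigma^2$-sub-Gaussian rewards in $[0,1]$. This is the exponent guaranteed for a plain average of $n$ samples.

**Theorem 2.** *Under any consistent rule, a two-armed backup $B$ is safe if and only if*
$$B(w,y_1,y_2)\le\sqrt{(1-w)y_1^2+wy_2^2}\qquad\text{on }[0,1]^3.$$

Both theorems are proved in Appendix C.

### 4.2 Monte-Carlo Tree Search

We make two reductions. First, on given trajectories every estimate is nondecreasing in $p$. Since the rule is arbitrary, it suffices to prove the upper bounds for $p\ge2$. We assume this in the lemmas and proofs below, and put $q=p/(p-1)\in(1,2]$.

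Second, we normalize the tree. Reset $R_{s_0}=1$. Divide all rewards, values and estimates at a state $s$ and at its actions by $R_s$, with $0/0=0$. The discount on the edge to $s'$ becomes $\rho_{s'}=\gamma R_{s'}/R_s$. The root quantities do not change. All values, estimates and returns now lie in $[0,1]$, and $r+\rho_{s'}\le1$. Jensen's inequality then gives
$$(r+\rho_{s'}y)^2\le r+\rho_{s'}y^2\qquad(0\le y\le1).\tag{3}$$
At an action node $u$, the variables $X_i=r_i+\rho_{s_i}v_{s_i}$ are i.i.d. in $[0,1]$ with mean $v_u$.

The tail bound uses a potential that passes through both kinds of node with no multiplicative loss. For $\lambda,x,v\in[0,1]$, put
$$\psi_\lambda(v)=\lambda v+\frac{\lambda^q}{q}(1-v^2),\qquad F(x,v)=\max_{0\le\lambda\le1}\{\lambda x-\psi_\lambda(v)\}.$$
We have $F(x,1)=0$. For $v<1$, the maximizer satisfies $\lambda^{q-1}=(x-v)_+/(1-v^2)\le1$, so
$$F(x,v)=\frac{(x-v)_+^p}{p(1-v^2)^{p-1}}\ \ge\ \frac{(x-v)_+^p}{p}.\tag{4}$$
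For each action node, define
$$\Lambda_u=\max_{0\le k\le n}\ \max_{0\le\lambda\le1}\ \sum_{i\le k}\big(\psi_\lambda(X_i)-\psi_\lambda(v_u)\big)\ \ge0.$$
Let $\Lambda(z)$ be the sum of the $\Lambda_u$ over the subtree rooted at $z$.

**Lemma 1.** *After each of the first $n$ trajectories, every visited node satisfies $N_zF(x_z,v_z)\le\Lambda(z)$.*

*Proof.* We use induction from the terminal states, where both sides vanish.

*State nodes.* The function $F$ is nonincreasing in $v$. To see this for $v<x$, write
$$pF(x,v)=(x-v)\Big(\frac{x-v}{1-v}\Big)^{p-1}(1+v)^{1-p},$$
in which every factor is nonincreasing. Minkowski's inequality applied to (1) gives
$$N_s(x_s-v_s)_+^p\le\sum_uN_u(x_u-v_s)_+^p.\tag{5}$$
Since $v_u\le v_s$, we obtain
$$N_sF(x_s,v_s)\le\sum_uN_uF(x_u,v_s)\le\sum_uN_uF(x_u,v_u)\le\Lambda(s).$$

*Action nodes.* Fix $\lambda\in[0,1]$. The induction hypothesis gives $\lambda N_{s'}x_{s'}\le N_{s'}\psi_\lambda(v_{s'})+\Lambda(s')$. Inserting this in (2) and using $\rho_{s'}\le1$,
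$$\lambda N_ux_u\le\sum_{i\le N_u}\big(\lambda r_i+\rho_{s_i}\psi_\lambda(v_{s_i})\big)+\sum_{s'}\Lambda(s').$$
By (3) and $r_i\le1-\rho_{s_i}$, we have $\rho_{s_i}(1-v_{s_i}^2)\le1-X_i^2$. The $i$-th summand is therefore at most $\psi_\lambda(X_i)$. Subtract $N_u\psi_\lambda(v_u)$ and maximize over $\lambda$. ∎

**Theorem 3 (Upper tail).** *Fix any tree as in Section 2, any selection rule, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the estimates (1)–(2) satisfy, for all $1\le t\le n$,*
$$\widehat V_t-\widetilde V\le\Big(\frac{\bar p}{t}\Big)^{1/\bar p}\Big(\sqrt{S(2+\ln n)}+\sqrt{\ln(1/\delta)}\Big)^{2/\bar p}.$$
*For running averages, the same holds with the right side multiplied by $3^H$.*

*Proof.* On $[0,1]$ we have $|\psi_\lambda'|\le\lambda$ and $\psi_\lambda''=-2\lambda^q/q\le-\lambda^2$. Hence $\exp\psi_\lambda$ is concave. By Jensen's inequality,
$$\exp\sum_{i\le k}\big(\psi_\lambda(X_i)-\psi_\lambda(v_u)\big)$$
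is a supermartingale in $k$ that starts at one.

The derivative in $\lambda$ of the $i$-th summand is $(X_i-v_u)(1-\lambda^{q-1}(X_i+v_u))$, which lies in $[-1,1]$. Rounding $\lambda$ to $\{1/n,\dots,1\}$ therefore changes the sum by at most one. Ville's inequality and a union bound give
$$\mathbb P(\Lambda_u>1+\ln n+y)\le\exp(-y)\qquad(y\ge0).$$

The $\Lambda_u$ depend on different stacks, so they are independent. By Lemma 3 in Appendix B, with probability at least $1-\delta$,
$$\Lambda(s_0)\le\big(\sqrt{S(2+\ln n)}+\sqrt{\ln(1/\delta)}\big)^2.$$
Lemma 1 and (4) give $t(\widehat V_t-\widetilde V)_+^p\le p\Lambda(s_0)$, which proves the first claim. Running averages are treated in Appendix D. ∎

**Remark 2.** For $p\le2$ and update (2), the quantity
$$\widehat V_t-\sqrt{2S(2+\ln n)/t}-\sqrt{2\ln(1/\delta)/t}$$
is a lower confidence bound on $\widetilde V$, however badly the search has explored. The exponent $\varepsilon^2/2$ is within a factor four of Hoeffding's at every depth. For $p>2$, Theorem 1 shows that the exponent $\varepsilon^p/p$ is optimal up to a factor $O(p\ln(1/\varepsilon))$ as $\varepsilon\to0$.

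We turn to the bias. The curvature of the power mean near a value $v$ is of order $1/v$, so errors must be measured relative to the value. Put $\theta=2/p$ and, after $n$ trajectories,
$$\chi_z=N_z^\theta e_z^2/v_z,$$
with $\chi_z=0$ if $v_z=0$. Call a normalized tree *tied* if $v_u=v_s$ for every action $u$ of every state $s$. Let $S_u$ be the number of action nodes in the subtree rooted at $u$. The next lemma is proved in Appendix D.

**Lemma 2.** *In a tied tree, under any selection rule, $e_z=0$ almost surely whenever $v_z=0$. Moreover, every action node satisfies*
$$\mathbb E\chi_u\le23(1+H)S_u(1+\ln n).$$

**Theorem 4 (Upward bias).** *For any tree as in Section 2, any selection rule and any $n\ge1$, the estimates (1)–(2) satisfy*
$$\mathbb E\widehat V_n-\widetilde V\le23(\bar p-1)\,SH^2\,\frac{1+\ln n}{n^{2/\bar p}}.$$

*Proof.* We first make the tree tied. At each action with $v_u<v_s$, put $\kappa=(v_s-v_u)/(1-v_u)$ and replace
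$$(r,\rho_{s'})\quad\text{by}\quad\big(\kappa+(1-\kappa)r,\ (1-\kappa)\rho_{s'}\big).$$
The tree stays normalized, state values are unchanged, and $v_u$ becomes $v_s$. Let the rule keep acting on the original observations, so that it produces the same trajectories. Since $\kappa+(1-\kappa)y\ge y$ on $[0,1]$, no estimate decreases. It thus suffices to treat tied trees.

At a visited state with $v_s>0$, apply Lemma 5 in Appendix B with weights $N_u/N_s$. Together with $2v_se_s\le x_s^2-v_s^2$, it gives
$$N_se_s\le\sum_uN_ue_u+\frac{p-1}{2v_s}N_s^{1-\theta}\Big(\sum_uN_u|e_u|^p\Big)^\theta\le\sum_uN_ue_u+\frac{p-1}2n^{1-\theta}\sum_u\chi_u.$$
The last step uses the subadditivity of $y\mapsto y^\theta$. If $v_s=0$, both ends are zero.

At an action node,
$$N_ue_u=\sum_{i\le N_u}(X_i-v_u)+\sum_{s'}\rho_{s'}N_{s'}e_{s'}.\tag{6}$$
The first sum has mean zero, because whether the $i$-th call occurs is decided before $X_i$ is read.

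Take expectations and unroll these two relations from the root. Products of discounts lie in $[0,1]$, so
$$n\,\mathbb Ee_{s_0}\le\frac{p-1}{2}n^{1-\theta}\sum_{\text{all }u}\mathbb E\chi_u.$$
Now use Lemma 2, $\sum_uS_u\le HS$ and $1+H\le2H$. ∎

## 5 A Hard Instance

The power of $n$ in Theorem 4 is attained by Stochastic-Power-UCT itself.

**Theorem 5.** *For each $p>1$ there are $c_p>0$ and $n_p$ with the following property. For every index rule and every $n\ge n_p$, there is a tree on which the estimates (1)–(2) satisfy*
$$\mathbb E\widehat V_n-\widetilde V\ge c_p\,n^{-2/\bar p}.$$
*The tree has $\gamma=1$, deterministic transitions, $H=\lceil\log_2n\rceil$, $S=2H$, and a unique optimal action at every nonterminal state. For $p\ge2$, one can take $c_p=1/20$ and $n_p=4$.*

*Proof.* Write $n-1=\sum_{h<H}d_h2^h$ in binary. Take states $s_0,\dots,s_{H-1}$ with actions 0 and 1, where action 0 is tried first. Fix $\mu\in(0,1)$ and a small $\zeta>0$. The actions at $s_h$ are as follows.

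- Action $1-d_h$ pays the sure reward $\mu+(2d_h-1)(H-h)\zeta$ and ends the trajectory.
- If $h<H-1$, action $d_h$ pays zero and leads to $s_{h+1}$.
- If $h=H-1$, action $d_h$ pays a Bernoulli($\mu$) reward $Z$ and ends the trajectory.

Every final reward reachable through action $d_h$ has mean within $(H-h-1)\zeta$ of $\mu$. Hence action 0 is uniquely optimal at each state. For the same reason, until the Bernoulli action is called,
$$0<x_{(s_h,0)}-x_{(s_h,1)}\le2H\zeta$$
whenever both actions have been tried.

Choose $\zeta$ so that all rewards lie in $[0,1]$ and $2H\zeta<b(2j+1,j)-b(2j+1,j+1)$ for $1\le j\le n$, at all $H$ depths. Equal counts then favour action 0, and unequal counts favour the less visited action. So each state plays $0,1,0,1,\dots$.

Number visits from zero. Visit $t$ to $s_h$ takes action $t\bmod2$. If that action is $d_h$ and $h<H-1$, it produces visit $\lfloor t/2\rfloor$ to $s_{h+1}$. Since $n\le2^H$, the first trajectory to call the Bernoulli action is number $n-1$, the last one.

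Only final rewards are nonzero and transitions are deterministic, so the nested power means collapse into one. As $\zeta\to0$, we have $\widetilde V\to\mu$ and
$$\widehat V_n\to f(y_0+Z/n),\qquad f(y)=y^{1/p},\quad y_0=\mu^p(1-1/n).$$
Since $\mu-\mu/n\le f(y_0)\le\mu$, the limiting bias is at least
$$\mu\big(f(y_0+1/n)-f(y_0)-1/n\big).\tag{7}$$

If $p\ge2$ and $n\ge4$, take $\mu=n^{-1/p}/4$. Then $f(y_0+1/n)\ge4\mu$ and $1/n\le2\mu$. So (7) is at least $\mu^2=n^{-2/p}/16$.

If $1<p<2$, fix $\mu$ so small that $f'(2\mu^p)\ge2$. For $n\ge\mu^{-p}$, concavity shows that (7) is at least $\mu/n$.

In both cases a sufficiently small $\zeta$ completes the proof. ∎

**Remark 3.** Fix $p>1$. Over trees with at most $2\lceil\log_2n\rceil$ action nodes, Theorems 4 and 5 show that the largest upward bias of Stochastic-Power-UCT with update (2) is
$$n^{-\min(1,\,2/p)+o(1)}.$$
For $p>4$, overestimation alone exceeds $n^{-1/2}$. This is compatible with the known fixed-instance rates, because our tree depends on $n$.

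## 6 Conclusion

In the settings above, every order $p\le2$ has a sub-Gaussian upper tail and upward bias $O((\ln n)/n)$ under any selection rule. Both worst-case guarantees fail for every $p>2$. The dichotomy at $p=2$ in the conditions of Dam et al. (2024) thus corresponds to a real property of the estimator, although the fixed-instance rate does not show it.

The results concern value estimates and do not show that $p=2$ gives the best decisions. We leave open the logarithmic gap in the tree exponent for $p>2$, the best dependence on $H$ in Theorem 4, and the worst-case bias of running averages.

# Supplementary Material

## A Outline

Appendix B states three known inequalities in the forms we use. Appendix C proves Theorems 1 and 2. Appendix D proves Lemma 2 and the running-average part of Theorem 3.

## B Supporting Lemmas

**Lemma 3.** *Let $c\ge0$. Let $\Lambda_1,\dots,\Lambda_S$ be independent, with $\mathbb P(\Lambda_j>c+y)\le\exp(-y)$ for all $y\ge0$. Then, for all $y\ge0$,*
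$$\mathbb P\Big(\sum_j\Lambda_j>\big(\sqrt{S(c+1)}+\sqrt y\big)^2\Big)\le\exp(-y).$$

*Proof.* The sum is stochastically dominated by $Sc+\Gamma$, where $2\Gamma$ is chi-squared with $2S$ degrees of freedom. Laurent and Massart (2000, Lemma 1) give $\mathbb P(\Gamma\ge S+\sqrt{2Sy}+y)\le\exp(-y)$. ∎

**Lemma 4.** *Let $Z$ be Bernoulli($\beta$) with $0<\beta<1/2$. For all real $\lambda$ and all $y\in[0,1]$,*
$$\ln\mathbb E\exp(\lambda(Z-\beta))\le\frac{\lambda^2}{4\ln(1/\beta)},\qquad \mathrm{kl}(y,\beta)\ge(y-\beta)^2\ln(1/\beta).$$

*Proof.* The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), bounds the log-moment generating function by
$$\frac{\lambda^2(1-2\beta)}{4\ln((1-\beta)/\beta)}.$$
The first claim then reduces to $\ln(1-\beta)+2\beta\ln(1/\beta)\ge0$. This holds because the left side is concave on $[0,1/2]$ and vanishes at both ends. The second claim follows from the first by taking Legendre transforms. ∎

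**Lemma 5.** *For $p\ge2$, probability weights $w_u$, real numbers $e_u$ and $v>0$,*
$$\Big(\sum_uw_u|v+e_u|^p\Big)^{2/p}\le v^2+2v\sum_uw_ue_u+(p-1)\Big(\sum_uw_u|e_u|^p\Big)^{2/p}.$$

*Proof.* The function $\Phi=\|\cdot\|_p^2$ satisfies $\Phi(f+g)\le\Phi(f)+\langle\nabla\Phi(f),g\rangle+(p-1)\Phi(g)$; see Dümbgen et al. (2010). Take $f_u=w_u^{1/p}v$ and $g_u=w_u^{1/p}e_u$. ∎

## C Overestimation in multi-armed bandits

The lower bounds use one property of consistent rules: in moving from one arm to the other, they pass through every intermediate allocation.

**Lemma 6.** *Fix a consistent rule and $w\in(0,1)$. For $a=1,2$, let $\nu_a$ and $\nu_a'$ have the same finite support in $[0,1]$, with means $\mu_a$ and $y_a$. Suppose that $\mu_2<y_1<y_2$. Put $W_n=(T_2(n)/n,\widehat\mu_1,\widehat\mu_2)$. Then every neighbourhood $U$ of $(w,y_1,y_2)$ satisfies*
$$\liminf_n-\frac1n\ln\mathbb P_\nu(W_n\in U)\le\mathcal K:=(1-w)\,\mathrm{KL}(\nu_1'\|\nu_1)+w\,\mathrm{KL}(\nu_2'\|\nu_2).$$

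*Proof.* Define a law $\mathbb Q_m$ as follows. Arm 1 follows $\nu_1'$ throughout. Arm 2 follows $\nu_2$ during the first $m$ rounds and $\nu_2'$ afterwards. Generate these rewards from three independent stacks, the same for all $m$. Consistency on the bandit $(\nu_1',\nu_2)$ gives $T_2(m)/m\to0$ in probability as $m\to\infty$.

For fixed $m$, the history under $\mathbb Q_m$ has a bounded density with respect to $\mathbb P_{\nu'}$, because the two laws differ only in the first $m$ rounds. Consistency on $\nu'$ therefore gives $T_2(n)/n\to1$ in $\mathbb Q_m$-probability as $n\to\infty$. Hence
$$\tau=\inf\{n\ge m:T_2(n)\ge wn\}$$
is almost surely finite. If $T_2(m)<wm$, then $w\tau\le T_2(\tau)<w\tau+1$.

Now let $m\to\infty$. By time $\tau$, the numbers of entries read from the stacks of $\nu_1'$, $\nu_2'$ and $\nu_2$, divided by $\tau$, tend in probability to $1-w$, $w$ and $0$. Let $L_n$ be the log-likelihood ratio of $\mathbb Q_m$ to $\mathbb P_\nu$ over $n$ rounds. Since $\tau\ge m$, the strong law for the first two stacks gives
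$$W_\tau\to(w,y_1,y_2),\qquad L_\tau/\tau\to\mathcal K$$
in probability.

So for any $\eta>0$ and all large $m$,
$$\frac12\le\sum_{n\ge m}\mathbb Q_m\big(W_n\in U,\ L_n\le n(\mathcal K+\eta)\big)\le\sum_{n\ge m}\exp\big(n(\mathcal K+\eta)\big)\,\mathbb P_\nu(W_n\in U).$$
The last series must diverge. The lower limit is therefore at most $\mathcal K+\eta$. ∎

**Proof of Theorem 1.**

*(i)* If $\mu_\star\in\{0,1\}$, the event has probability zero. Otherwise, let $\widehat\mu_{a,k}$ be the mean of the first $k$ entries of stack $a$, and put
$$\Lambda_a=\max_{1\le k\le n}k\,\mathrm{kl}\big(\max(\widehat\mu_{a,k},\mu_\star),\mu_\star\big).$$
Hoeffding (1963) gives $\mathbb P(\widehat\mu_{a,k}\ge z)\le\exp(-k\,\mathrm{kl}(z,\mu_\star))$ for $\mu_\star\le z\le1$. By a union bound, Lemma 3 applies with $c=\ln n$.

Suppose that $\widehat V_n>\mu_\star+\varepsilon$. The variable $Y$ equal to $\max(\widehat\mu_a,\mu_\star)$ with probability $T_a(n)/n$ is then feasible for $\mathcal E_p(\varepsilon)$. Hence $\sum_a\Lambda_a\ge n\mathcal E_p(\varepsilon)$. By Lemma 3, this has probability at most $\exp(-n\mathcal E_p(\varepsilon)+o(n))$.

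*(ii)* Take a feasible pair $(\mu,Y)$. Among laws on the support of $Y$ with the same $p$-th moment, the cost $\mathbb E\,\mathrm{kl}(Y,\mu)$ is linear. It is minimized at an extreme point, which has at most two atoms.

The constraint is strict and the cost is continuous. At an arbitrarily small extra cost, we may therefore assume that $Y$ takes values $\mu<y_1<y_2<1$ with probabilities $1-w$ and $w\in(0,1)$.

Apply Lemma 6 to Bernoulli arms with true means $(\mu,\mu_2)$, where $0<\mu_2<\mu$, and alternative means $(y_1,y_2)$. Take for $U$ the set where the power mean exceeds $\mu+\varepsilon$. This gives
$$J(\nu,\varepsilon)\le(1-w)\,\mathrm{kl}(y_1,\mu)+w\,\mathrm{kl}(y_2,\mu_2).$$
Let $\mu_2\uparrow\mu$, take the infimum over $(\mu,Y)$, and combine with (i).

*(iii)* For a feasible pair, put $D=Y-\mu\in[0,1]$. Minkowski's inequality gives $\|D\|_p>\varepsilon$. Pinsker's inequality shows that the cost is at least $2\mathbb ED^2$.

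If $p\le2$, it follows that $\mathcal E_p(\varepsilon)\ge2\varepsilon^2$. Taking $\mu=1/2$ and constant $Y\downarrow1/2+\varepsilon$ gives the matching asymptotic upper bound.

Let $p>2$ and $L=\ln(1/\varepsilon)$. For the upper bound, take $\mu=\varepsilon/L$. Let $Y=1$ with probability $(\mu+\varepsilon)^p$ and $Y=\mu$ otherwise. This pair is feasible and costs $(\mu+\varepsilon)^p\ln(1/\mu)\sim\varepsilon^pL$.

For the lower bound, fix $\eta\in(0,1)$ and let $\varepsilon$ be small. There are three cases.

- If $\mu\le\varepsilon^{1-\eta}$, Lemma 4 and $D^2\ge D^p$ show that the cost is at least $(1-\eta)L\varepsilon^p$.
- If $\mathbb ED\ge\varepsilon/2$, the cost is at least $\varepsilon^2/2$.
- Otherwise $\mu>\varepsilon^{1-\eta}$ and $\mathbb ED<\varepsilon/2$. Convexity and Taylor's formula give
$$\mu^p+p\mu^{p-1}\varepsilon\le\mathbb EY^p\le\mu^p+p\mu^{p-1}\mathbb ED+\tfrac12p(p-1)\mathbb ED^2.$$
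So $\mathbb ED^2\ge\mu^{p-1}\varepsilon/(p-1)$, and the cost is at least $2\varepsilon^{p-\eta(p-1)}/(p-1)$.

The last two bounds exceed $\varepsilon^pL$ for small $\varepsilon$. Let $\eta\to0$. ∎

**Proof of Theorem 2.** Write $M$ for the quadratic mean in the statement.

Suppose that $B\le M$. If $\widehat V_n>\mu_\star+\varepsilon$, Minkowski's inequality gives
$$\sum_aT_a(n)(\widehat\mu_a-\mu_a)_+^2\ge n\varepsilon^2.$$
By the sub-Gaussian tail bound and a union bound, Lemma 3 applies with $c=\ln n$ to the variables
$$\Lambda_a=\max_{1\le k\le n}\frac{k(\widehat\mu_{a,k}-\mu_a)_+^2}{2\sigma^2}.$$
Hence $J(\nu,\varepsilon)\ge\varepsilon^2/(2\sigma^2)$.

Conversely, suppose that $B>M$ at some point $z=(w,y_1,y_2)$. By continuity, and after exchanging the arm labels if necessary, we may assume $0<w<1$ and $0<y_1<y_2$. Choose $\varepsilon$ with $M(z)<\varepsilon<B(z)$.

Let arm $a$ pay $y_a$ with probability $\exp(-\kappa y_a^2)$ and zero otherwise. Take $\kappa$ so large that both probabilities are below $1/2$, that $\mu_\star<y_1$, and that $\mu_\star+\varepsilon<B(z)$. By Lemma 4, both arms are $\sigma^2$-sub-Gaussian with $\sigma^2=1/(2\kappa)$.

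Let $\nu_a'$ pay $y_a$ with probability $1-\zeta$ and zero otherwise. For small $\zeta>0$, Lemma 6 applies with $U=\{B>\mu_\star+\varepsilon\}$. As $\zeta\to0$, we have $\mathrm{KL}(\nu_a'\|\nu_a)\to\kappa y_a^2$. Therefore
$$J(\nu,\varepsilon)\le\kappa M(z)^2<\kappa\varepsilon^2=\frac{\varepsilon^2}{2\sigma^2},$$
and $B$ is not safe. ∎

## D Overestimation in trees

**Proof of Lemma 2.** Put $\ell=1+\ln n$. Let $G_{z,k}\in[0,1]$ be the return collected from $z$ on its $k$-th visit. Since all actions are tied, its conditional mean on arrival at $z$ is $v_z$, whatever the rule does next.

*Step 1: a pathwise bound.* We show by induction that
$$N_z^\theta x_z^2\le\sum_{k\le N_z}G_{z,k}.\tag{8}$$
Both sides vanish at terminal states. At other states,
$$N_s^\theta x_s^2=\Big(\sum_uN_ux_u^p\Big)^\theta\le\sum_uN_u^\theta x_u^2.$$
At a visited action, $x_u$ is the average of the numbers $r_i+\rho_{s_i}x_{s_i}$. Jensen's inequality and (3) give
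$$N_u^\theta x_u^2\le N_u^{\theta-1}\Big(\sum_ir_i+\sum_{s'}\rho_{s'}N_{s'}x_{s'}^2\Big)\le\sum_ir_i+\sum_{s'}\rho_{s'}N_{s'}^\theta x_{s'}^2.$$
This proves (8).

If $v_z=0$, all returns from $z$ vanish almost surely, so $e_z=0$. If $v_z>0$, then $e_z^2\le x_z^2+v_z^2$ and (8) give
$$\chi_z\le\sum_{k\le N_z}\big(G_{z,k}/v_z+1\big).\tag{9}$$

*Step 2: a recursion.* At a state, the triangle inequality and the ties give $N_s|e_s|^p\le\sum_uN_u|e_u|^p$. Hence
$$\chi_s\le\sum_u\chi_u.\tag{10}$$

Now take a visited action with $v_u>0$. Let $P_{s'}>0$ be the probability of child $s'$, and put $\widehat P_{s'}=N_{s'}/N_u$ and $M_k=\sum_{i\le k}(X_i-v_u)$. From here on, sums over $s'$ include only children of positive value, since the others have zero error. The Cauchy–Schwarz inequality and $\sum_{s'}P_{s'}\rho_{s'}v_{s'}\le v_u$ give
$$\Big(\sum_{s'}\widehat P_{s'}\rho_{s'}e_{s'}\Big)^2\le v_u\sum_{s'}\frac{\widehat P_{s'}^2e_{s'}^2}{P_{s'}v_{s'}}.$$
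Combine this with (6), with $N_u^\theta\widehat P_{s'}\le N_{s'}^\theta$, and with $(a+b)^2\le(1+H)a^2+(1+1/H)b^2$. The result is
$$\chi_u\le(1+H)\frac{M_{N_u}^2}{N_uv_u}+\Big(1+\frac1H\Big)\sum_{s'}\frac{\widehat P_{s'}}{P_{s'}}\chi_{s'}.\tag{11}$$
If $N_u=0$, we read every term as zero.

*Step 3: the noise term.* With $0/0=0$,
$$\frac{M_k^2}{k}-\frac{M_{k-1}^2}{k-1}\le\frac{M_k^2-M_{k-1}^2}{k}.$$
Whether the $k$-th call occurs is decided before $X_k$ is read, and $\operatorname{Var}X_k\le v_u$. Summing over $k\le N_u$ and taking expectations gives $\mathbb E[M_{N_u}^2/N_u]\le v_u\ell$.

*Step 4: the frequency ratios.* Fix $s'$ and write $P=P_{s'}$. Put
$$I_i=\mathbf 1\{s_i=s'\},\qquad\pi_k=\frac1{kP}\sum_{i\le k}I_i,\qquad D_i=\max_{i\le k\le n}\Big(\pi_k-1-\frac1H\Big)_+.$$
When $I_i=1$, let $G^{(i)}$ be the return from $s'$ that follows the $i$-th call to $u$. By (9),
$$\frac{\widehat P_{s'}}{P}\chi_{s'}\le\Big(1+\frac1H\Big)\chi_{s'}+\sum_{i\le N_u}I_iD_i\big(G^{(i)}/v_{s'}+1\big).$$
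The variables $I_i$ and $D_i$ depend only on the stack of $u$. Revealing that whole stack leaves the unread entries below $s'$ independent of the past, so $G^{(i)}$ still has conditional mean $v_{s'}$. The last sum therefore has expectation at most $2\sum_{i\le n}\mathbb E[I_iD_i]$.

Setting $I_i$ to one raises $\pi_k$ by at most $1/(iP)$ for each $k\ge i$. Hence
$$\mathbb E[I_iD_i]\le\frac1i+P\,\mathbb ED_i.$$
The sequence $(\pi_k)$ is a reverse martingale, and $(y-1/H)_+\le Hy^2/4$ for all real $y$. Doob's $L^2$ inequality gives
$$\mathbb ED_i\le H\operatorname{Var}\pi_i\le\frac H{iP}.$$
So $\mathbb E[I_iD_i]\le(1+H)/i$.

*Step 5: unrolling.* Substituting Steps 3 and 4 in (11) gives
$$\mathbb E\chi_u\le(1+H)\ell+\Big(1+\frac1H\Big)^2\sum_{s'}\big(\mathbb E\chi_{s'}+2(1+H)\ell\big).$$
Iterate this together with (10). Every accumulated multiplier is at most $(1+1/H)^{2H}\le\exp(2)$. The subtree has $S_u$ action nodes and at most $S_u$ nonterminal states. Therefore
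$$\mathbb E\chi_u\le3\exp(2)(1+H)S_u\ell\le23(1+H)S_u\ell.\qquad∎$$

**Proof of Theorem 3 for running averages.** Both reductions of Section 4.2 still apply. Let $A_z$ be the largest value of $N_z(e_z)_+^p$ over the first $n$ trajectories. By (5) and $v_u\le v_s$, we have $A_s\le\sum_uA_u$.

Let $e_{s',k}$ be the error at $s'$ after its $k$-th visit. At an action node,
$$N_ue_u=\sum_{i\le N_u}(X_i-v_u)+\sum_{s'}\rho_{s'}\sum_{k\le N_{s'}}e_{s',k}.$$

Since $\lambda X_i\le\psi_\lambda(X_i)$, the average $\bar X$ of $X_1,\dots,X_{N_u}$ satisfies $N_uF(\bar X,v_u)\le\Lambda_u$. By (4), the first sum is at most $N_u^{1/q}(p\Lambda_u)^{1/p}$.

Next, $e_{s',k}\le(A_{s'}/k)^{1/p}$ and $\sum_{k\le N}k^{-1/p}\le qN^{1/q}$. By Hölder's inequality, the double sum is at most $qN_u^{1/q}(\sum_{s'}A_{s'})^{1/p}$. Since $q\le2$, these two bounds give
$$A_u\le3^p\Big(p\Lambda_u+\sum_{s'}A_{s'}\Big).$$
By induction, $A_{s_0}\le3^{pH}p\,\Lambda(s_0)$. The bound on $\Lambda(s_0)$ from the proof of Theorem 3 gives the claim. ∎
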